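# The Minimax Generalization Error of Distributed Linear Regression with Unknown Local Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning lets $K$ nodes share the $p$ unknowns of a linear model fitted to $n$ observations. Hellkvist, Özçelikkale and Ahlén showed that the generalization error of the resulting CoCoA solution depends strongly on the partitioning. When no node has more than $n$ unknowns, their error formula holds whatever the covariance of the regressors within each node. We determine the best possible guarantee of this kind, over all estimators, including centralized and regularized ones. For equal partitions, no noise and $p>n$, the minimax error relative to the signal power is
$$\min\Big\{1,\ \frac{K}{K-1}\Big(1-\frac np\Big)\Big\},$$
up to an additive $9K/n$. Unregularized CoCoA, multiplied by an explicit constant, attains this value. We also find the asymptotic minimax error for every partitioning, noise level and allocation of signal power. With isotropic regressors, the same limits apply to every algorithm built from exact local least-squares solves, for any number of iterations.

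## I. Introduction

Distributed learning makes large models tractable by dividing the work among several nodes. In the setting considered here, each node holds some of the unknowns and the matching columns of the regressor matrix. An overparameterized problem has many solutions with zero training error, so the choice of algorithm affects the error on new data.

Hellkvist, Özçelikkale and Ahlén [1] studied this effect for CoCoA [2]. For isotropic Gaussian regressors, they proved that the generalization error of the first iterate is $\sum_k\alpha_k\|x_k\|^2$, where $x_k$ contains the $p_k$ unknowns of node $k$. The coefficients are explicit, and some diverge when any $p_k$ is within one of $n$. Later work gave high-probability bounds for correlated and sub-gaussian regressors [3], and exact expressions for continual learning with a single update per task or with overparameterized nodes [4].

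These results describe one algorithm, and leave open how much of its error can be avoided. The lower bounds of [5] for partitioned features concern the number of rounds needed for optimization, so they do not answer this question.

Our starting point is that a local least-squares solve with $p_k\le n$ is unaffected by a change of basis within the node. The formula of [1] therefore holds for all covariances within the nodes, with $\|x_k\|^2$ replaced by the signal power of node $k$. We find the smallest error that any estimator can guarantee in the same generality:

- Theorem 1 gives the value for equal partitions at finite $n$. It exceeds the centralized isotropic error $1-n/p$ by the factor $K/(K-1)$, until it reaches the error of the zero estimate.
- Theorem 2 gives the high-dimensional limit for arbitrary partitions and noise.
- Theorem 3 gives the best uniform coefficient for each partitioning, and shows that equal sizes are optimal.
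- Corollary 1 transfers these results to the isotropic model of [1], for algorithms based on local least squares.

A rescaled CoCoA solution matches each lower bound.

**Notation:** We write $A^\top$ for the transpose, $A^+$ for the Moore–Penrose pseudoinverse, and $\preceq$ for the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Partitions are written $A=[A_1,\dots,A_K]$ and $x=[x_1;\dots;x_K]$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. If $Z\in\mathbb R^{N\times d}$ is such a matrix, $\mathcal W_d(N)$ is the law of $Z^\top Z$. Finally, $(a)_+=\max\{a,0\}$.

## II. Problem Statement

The training data follow the model
$$y=Ax+w=\sum_{k=1}^KA_kx_k+w,\qquad A_k\in\mathbb R^{n\times p_k},\quad \sum_kp_k=p. \tag{1}$$
The rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$. The blocks $\Sigma_k$ are positive definite and **unknown**. The noise $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A$. The analysis in [1] concerns $\Sigma=I_p$ and $\sigma=0$. Throughout, we assume $K\ge2$, and that $\sigma>0$ or $p>n$.

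An estimator $\hat x\in\mathbb R^p$ is any measurable, possibly randomized, function of $(A,y)$. Computation and communication are unrestricted. The generalization error, for an independent test regressor $a\sim\mathcal N(0,\Sigma)$, is
$$\epsilon_G(\hat x)=\mathbb E\,(a^\top\hat x-a^\top x)^2=\mathbb E\|\hat x-x\|_\Sigma^2 .$$

Let $S_k=\|x_k\|_{\Sigma_k}^2$ be the signal power of node $k$. We study two quantities:
$$\alpha_n^\star=\inf_{\hat x}\ \sup_{\Sigma,\ x\ne0}\frac{\epsilon_G(\hat x)}{\|x\|_\Sigma^2}\qquad(\sigma=0), \tag{2}$$
$$M_n(s,\sigma^2)=\inf_{\hat x}\ \sup_{(\Sigma,x):\ S_k\le s_k\ \forall k}\epsilon_G(\hat x). \tag{3}$$
In (3), the estimator may use $\sigma^2$ and the positive bounds $s=(s_1,\dots,s_K)$. The zero estimate gives $\alpha_n^\star\le1$.

For $\sigma=0$ and $\Sigma=I_p$, the centralized solution $A^+y$ has relative error $1-n/p$. Its worst case in (2), however, is infinite. To see this, take $\Sigma=\operatorname{diag}(I_n,\delta^2I_{p-n})$ and $x=[0;\dots;0;1/\delta]$, so that $\|x\|_\Sigma=1$. As $\delta\to0$, the first $n$ entries of $A^+y$ tend to $Z^{-1}y$, where $Z$ is a square standard Gaussian matrix independent of $y$. Since $\mathbb E\|Z^{-1}y\|^2=\infty$, Fatou's lemma gives $\epsilon_G\to\infty$.

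## III. Distributed Solution Approach

Let $P_k=A_kA_k^+$, an orthogonal projection of rank $r_k=\min\{p_k,n\}$. For weights $\omega_k>0$, define
$$C=\sigma^2I_n+\sum_k\omega_kP_k,\qquad \Omega=\sigma^2+\sum_k\omega_k .$$
Starting from $\hat x^0=0$ and $\bar v^0=0$, the nodes iterate
$$\begin{aligned}
\hat x_k^{t+1}&=\hat x_k^t+\frac{\omega_k}{\Omega}A_k^+(y-\bar v^t),\\
\bar v^{t+1}&=\bar v^t+\sum_kA_k(\hat x_k^{t+1}-\hat x_k^t)+\frac{\sigma^2}{\Omega}(y-\bar v^t).
\end{aligned} \tag{4}$$
For $\sigma=0$ and equal weights, this is exactly unregularized CoCoA as implemented in [1].

From (4) we get $y-\bar v^t=(I-C/\Omega)^ty$. Almost surely $0\prec C\preceq\Omega I$, and hence
$$\hat x_k^t=\omega_kA_k^+C^{-1}\big(I-(I-C/\Omega)^t\big)y\ \longrightarrow\ \hat x_k^\infty=\omega_kA_k^+C^{-1}y. \tag{5}$$

Define
$$\tau_k=\omega_k\operatorname{tr}(P_kC^{-1}),\qquad \tau_0=\sigma^2\operatorname{tr}C^{-1},\qquad c_k=\mathbb E\tau_k/r_k .$$
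Then $\sum_{k=0}^K\tau_k=n$, and $0\le c_k\le1$ because $\omega_kP_k\preceq C$. The constants $c_k$ depend only on the dimensions, the weights and $\sigma^2$. The *rescaled CoCoA solution* $\check x$ is given by
$$\check x_k=\kappa_k\hat x_k^\infty,\qquad
\kappa_k=\begin{cases}\dfrac{n-p_k-1}{n-(p_k+1)c_k},&p_k\le n-2,\\[2mm] 0,&p_k\ge n-1.\end{cases} \tag{6}$$

We will use the following invariance. Write $A_k=Z_k\Sigma_k^{1/2}$ with $Z_k$ standard Gaussian. Almost surely,
$$P_k=Z_kZ_k^+,\qquad A_kx_k=Z_k(\Sigma_k^{1/2}x_k),\qquad \Sigma_k^{1/2}A_k^+=Z_k^+\ \text{ if }p_k\le n. \tag{7}$$
If all $p_k\le n$, every iterate thus has the same error at $(\Sigma,x)$ as at $(I_p,\Sigma^{1/2}x)$. In that case, Theorem 1 of [1] is an upper bound on (2), namely $\alpha_n^\star\le\max_k\alpha_k$.

## IV. Partitioning and the Minimax Generalization Error

We begin with a preliminary result on the rescaled solution.

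**Lemma 1.** *Let $\omega_k=ns_k/r_k$. Then $\epsilon_G(\check x)=a_0\sigma^2+\sum_ka_kS_k$, with nonnegative coefficients that do not depend on $(\Sigma,x)$. If $S_k\le s_k$ for all $k$, then*
$$\epsilon_G(\check x)\le\sum_{k:\ p_k\le n-2}s_k\frac{n(1-c_k)}{n-(p_k+1)c_k}+\sum_{k:\ p_k\ge n-1}s_k. \tag{8}$$

Proof: See Section VII-A.

Our main results show that no estimator improves on (8) to leading order. The first treats equal partitions.

**Theorem 1.** *Let $\sigma=0$, $p>n$ and $p_k=d=p/K$ for all $k$. Put*
$$\bar\alpha=\min\Big\{1,\ \frac K{K-1}\Big(1-\frac np\Big)\Big\}.$$
*Then*
$$\bar\alpha-\frac{9K}n\ \le\ \alpha_n^\star\ \le\ \bar\alpha+\frac2n. \tag{9}$$
*For $d\le n-2$, the CoCoA limit with $\omega_k=1$ satisfies, for every $(\Sigma,x)$,*
$$\epsilon_G(\kappa\hat x^\infty)\le\frac{p-n}{p-d-1}\|x\|_\Sigma^2,\qquad \kappa=\frac{p(n-d-1)}{n(p-d-1)}. \tag{10}$$

Proof: See Section VII-D.

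The constant $\kappa$ uses only the dimensions. As $d$ approaches $n$, the coefficients of [1] diverge, whereas the optimal coefficient rises to one. At that point no estimator has an appreciably better guarantee than $\hat x=0$, even with all the data in one place.

For general partitions, we fix $K$ and let
$$n\to\infty,\qquad p_k/n\to\beta_k\in(0,\infty),\qquad \beta=\sum_k\beta_k,\qquad b_k=\min\{\beta_k,1\}. \tag{11}$$

**Theorem 2.** *Assume (11), with $\sigma>0$ or $\beta>1$. Define*
$$\phi_k(\rho)=\frac12\left(\rho+\frac{s_k}{b_k}-\sqrt{\Big(\rho+\frac{s_k}{b_k}\Big)^2-4s_k\rho}\right),$$
*and let $\rho_*$ be the largest nonnegative solution of*
$$\rho=\sigma^2+\sum_{k=1}^K\phi_k(\rho). \tag{12}$$
*Then $M_n(s,\sigma^2)\to\rho_*-\sigma^2$. The estimator $\check x$ with $\omega_k=ns_k/r_k$ attains this limit.*

Proof: See Section VII-E.

Node $k$ contributes $\phi_k(\rho_*)$ to the error. When $\beta_k\ge1$, this contribution is the full power $s_k$, and the node enters (12) exactly as noise does.

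**Theorem 3.** *Assume (11), with $\sigma=0$ and $\beta>1$. If $\max_k\beta_k\ge1$, then $\alpha_n^\star\to1$. Otherwise $\alpha_n^\star\to\alpha^\star<1$, where*
$$\frac1{\alpha^\star}=\min\Big\{\sum_k\frac{\beta_kq_k(1-q_k)}{\beta_k-q_k}\ :\ 0\le q_k<\beta_k,\ \sum_kq_k=1\Big\}. \tag{13}$$
*In the latter case, $\check x$ attains the limit with weights that depend only on the partitioning, and*
$$\alpha^\star\ge\frac{1-1/\beta}{1-\sum_k(\beta_k/\beta)^2}. \tag{14}$$
*Consequently, for $K>\beta$ the limit is minimized only by $\beta_1=\dots=\beta_K$. For $K\le\beta$ it equals one for every partitioning.*

Proof: See Section VII-F.

We now return to isotropic regressors. A *local least-squares algorithm* is one whose output has the form $\hat x_k=A_k^+z_k$, where $z_k$ is any function of $(y,P_1,\dots,P_K)$ and independent randomness. The class contains every iterate of unregularized CoCoA, and of CoLa [6] with exact local solves on any network. It allows momentum, arbitrary step sizes and update orders, and nonlinear processing of the exchanged vectors.

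**Corollary 1.** *Suppose all $p_k\le n$. Theorems 1–3 remain true if, in (2) and (3), the covariance is fixed at $\Sigma=I_p$ and the infimum is over local least-squares algorithms.*

Proof: By (7), such an algorithm has the same error at $(\Sigma,x)$ as at $(I_p,\Sigma^{1/2}x)$. Fixing $\Sigma=I_p$ therefore leaves its worst case unchanged, and the lower bounds apply. The estimators used for the upper bounds belong to the class. ∎

In the model of [1], the factor $K/(K-1)$ is thus the cost of relying on exact local solves, and further communication does not remove it. Among partitions with all $p_k\le n$, equal sizes are asymptotically best. Regularized CoCoA lies outside the class and can do better at $\Sigma=I_p$, but Theorem 1 shows that it cannot do so for all local covariances.

The last result shows that a fixed accuracy requires a number of iterations that does not grow with $n$.

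**Lemma 2.** *In the setting of (10),*
$$\mathbb E\|\kappa\hat x^t-\kappa\hat x^\infty\|_\Sigma^2\le\frac p{p-n}\,\mathbb E\Big[\Big(1-\frac{\lambda_{\min}(C)}K\Big)^{2t}\Big]\|x\|_\Sigma^2 .$$
*If $K$ is fixed and $p/n\to\beta>1$, then $\lambda_{\min}(C)\ge(\sqrt\beta-1)^2/5$ with probability tending to one.*

Proof: See Section VII-G.

The closest earlier optimality result we know of is due to Dicker [7], and concerns a single block. Among estimators equivariant under all changes of basis, he showed that a multiple of least squares is asymptotically optimal for $p<n$, and that nontrivial prediction is impossible for $p>n$. Setting $K=1$ in (12) recovers his risk formula. Our results concern several blocks, where nontrivial guarantees persist up to $p\approx Kn$, and they make no equivariance assumption.

Exact minimax risks are also known for isotropic regressors [8] and for unbounded signals [9]. The risk of group ridge regression under a given block-diagonal covariance is computed in [10]. The loss of information caused by whitening is studied in [11].

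Three ingredients of our proofs are adapted from elsewhere. Averaging over the triangular group is the Hunt–Stein method [12], [13]. Lemma 4 is a rank-one form of an independence property of Riesz distributions [14]. Equation (12) describes a free additive convolution, which we derive by the invariance method of [15]. We combine them to construct a prior under which the contributions $A_kx_k$ are exactly Gaussian given the column spaces, and then apply a two-point argument that is sharp to leading order.

## V. Numerical Examples

The table evaluates the bounds for equal partitions with $n=5000$ and $p=15000$, the same ratio $p/n=3$ as in [1]. The entries come from the formulas; no simulation is involved. The first-iterate coefficient of [1] is
$$\Big(1-\frac1K\Big)^2+\frac{K-1}{K^2}\cdot\frac d{n-d-1}\qquad(d\le n-2).$$
The lower bounds use (21), or (9) for $K=3$, and are rounded down. The upper bounds are rounded up.

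| $K$ | First iterate [1] | Lower bound, all estimators | Upper bound, rescaled CoCoA | $\kappa$ |
|---|---|---|---|---|
| 3 | $\infty$ | 0.994 | 1 | 0 |
| 4 | 1.125 | 0.887 | 0.889 | 0.333 |
| 5 | 0.880 | 0.831 | 0.834 | 0.500 |
| 10 | 0.849 | 0.738 | 0.741 | 0.778 |
| 30 | 0.938 | 0.683 | 0.690 | 0.931 |

For comparison, the centralized least-squares solution has relative error $0.667$ at $\Sigma=I_p$. Its worst case is infinite in every row.

## VI. Conclusions

We have determined how far the error formula of [1] can be improved while remaining valid for all local covariances. Running CoCoA to convergence and rescaling its output is minimax optimal to leading order. General partitions and signal powers require node-dependent step sizes and scale factors.

The upper bounds use independence of the regressors across nodes. The lower bounds for unrestricted estimators use covariances of unbounded condition number, although Corollary 1 needs only $\Sigma=I_p$. We have not determined the minimax error under a bound on the local condition numbers.

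## VII. Appendix

We use the following standard facts [16]. Let $Z\in\mathbb R^{N\times d}$ be standard Gaussian, with $N\ge d$.

**(F1)** Write $Z=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then $Q$ is uniformly distributed and independent of $R$. The density of $R$ is proportional to $\prod_iR_{ii}^{N-i}e^{-\operatorname{tr}(RR^\top)/2}$. We call this law $\mathcal B_d(N)$.

**(F2)** If $W\sim\mathcal W_d(N)$ and $f\neq0$ is fixed, then $\|f\|^2/(f^\top W^{-1}f)\sim\chi^2_{N-d+1}$.

For $N\ge d+2$ and $P=ZZ^+$, these imply
$$\mathbb E[(Z^+)^\top Z^+\mid P]=\frac P{N-d-1}. \tag{15}$$
Indeed, $(Z^+)^\top Z^+=Q(RR^\top)^{-1}Q^\top$. Given $P$, the matrix $Q$ is a uniform orthonormal basis of the range of $P$, and $\mathbb E\operatorname{tr}(RR^\top)^{-1}=d/(N-d-1)$.

### A. Proof of Lemma 1

A node with $p_k\ge n-1$ contributes exactly $S_k$. For the other nodes, (7) allows us to take $\Sigma=I_p$.

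Put $u_l=Z_lx_l$ and $\mathcal P=(P_1,\dots,P_K)$. Given $\mathcal P$, the blocks $Z_l$ are independent, and
$$\mathbb E[u_l\mid\mathcal P]=0,\qquad \mathbb E[u_lu_l^\top\mid\mathcal P]=\frac{nS_l}{r_l}P_l. \tag{16}$$
This follows from (F1) when $p_l\le n$, and from $P_l=I$ otherwise.

Fix $k$ with $m=n-p_k-1\ge1$. Let $F$ and $J$ be matrices depending only on $\mathcal P$, where $J=P_kJP_k$ is symmetric and bounded. Put $\zeta=P_kF(y-u_k)$ and $v=Ju_k+\zeta$. We first show that
$$\mathbb E\|Z_k^+v\|^2=\frac1m\Big(\mathbb E\|v\|^2-\frac{S_k}{p_k}\mathbb E\big[(\operatorname{tr}J)^2+\operatorname{tr}J^2\big]\Big). \tag{17}$$

Given $\mathcal P$, the vector $\zeta$ is centered and independent of $Z_k$. The cross terms therefore vanish, and (15) gives $\mathbb E\|Z_k^+\zeta\|^2=\mathbb E\|\zeta\|^2/m$.

For the term $Ju_k$, rotate the coordinates of node $k$ so that $Z_k=[g,H]$ and $u_k=\sqrt{S_k}\,g$. Write $\xi=g/\|g\|$ and $H=\xi h^\top+H_\perp$, where $\xi^\top H_\perp=0$. Given $g$, the vector $h$ is standard Gaussian, and $H_\perp$ is an independent standard Gaussian matrix with columns in $\xi^\perp$. For $z$ in the range of $P_k$,
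$$Z_k^+z=\big[(\xi^\top z-h^\top H_\perp^+z)/\|g\|\ ;\ H_\perp^+z\big].$$
Apply (15) to $H_\perp$, with dimensions $(n-1,p_k-1)$. If $z$ depends only on $(g,\mathcal P)$, we obtain
$$\mathbb E\big[\|Z_k^+z\|^2\mid g,\mathcal P\big]=\frac{(\xi^\top z)^2}{\|g\|^2}+\frac{1+\|g\|^{-2}}m\big(\|z\|^2-(\xi^\top z)^2\big).$$

Given $\mathcal P$, the variable $\|g\|^2\sim\chi_n^2$ is independent of $\xi$, which is uniform on the unit sphere of the range of $P_k$. Hence
$$\mathbb E\big[\|J\xi\|^2\mid\mathcal P\big]=\frac{\operatorname{tr}J^2}{p_k},\qquad
\mathbb E\big[(\xi^\top J\xi)^2\mid\mathcal P\big]=\frac{(\operatorname{tr}J)^2+2\operatorname{tr}J^2}{p_k(p_k+2)}.$$
Taking $z=Ju_k$ gives
$$\begin{aligned}
\mathbb E\|Z_k^+Ju_k\|^2&=\frac{S_k}m\,\mathbb E\big[(n+1)\|J\xi\|^2-(p_k+2)(\xi^\top J\xi)^2\big]\\
&=\frac{S_k}{mp_k}\,\mathbb E\big[(n-1)\operatorname{tr}J^2-(\operatorname{tr}J)^2\big].
\end{aligned}$$
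Since $\mathbb E\|Ju_k\|^2=nS_k\,\mathbb E\operatorname{tr}J^2/p_k$, this proves (17).

Now choose $F=\kappa_k\omega_kC^{-1}$ and $J=P_kFP_k-P_k$, so that $\check x_k-x_k=Z_k^+v$. The contribution of $Ju_k$ is a nonnegative multiple of $S_k$. By (16), the contribution of $\zeta$ is a nonnegative linear combination of $\sigma^2$ and the other $S_l$. This proves the first claim, and it suffices to prove (8) when $S_l=s_l$ for all $l$.

In that case, the conditional covariances of $u_k$ and $y$ are $\omega_kP_k$ and $C$. The vector $\hat u_k=\omega_kP_kC^{-1}y$ thus satisfies $\mathbb E\|\hat u_k\|^2=\mathbb E\,\hat u_k^\top u_k=ns_kc_k$. As $v=\kappa_k\hat u_k-u_k$,
$$\mathbb E\|v\|^2=ns_k\big[(1-\kappa_kc_k)^2+\kappa_k^2c_k(1-c_k)\big].$$
Moreover, $\mathbb E\operatorname{tr}J=-p_k(1-\kappa_kc_k)$ and $\operatorname{tr}J^2\ge(\operatorname{tr}J)^2/p_k$. Jensen's inequality in (17) yields
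$$\mathbb E\|\check x_k-x_k\|^2\le s_k\Big[(1-\kappa_kc_k)^2+\frac nm\kappa_k^2c_k(1-c_k)\Big].$$
Substituting (6) gives the corresponding term of (8). ∎

### B. The Traces $\tau_k$

We first record some properties of $\phi_k$ under the assumptions of Theorem 2. For $\rho>0$, it is the smaller root of
$$\phi(\rho-\phi)=\frac{s_k}{b_k}(b_k\rho-\phi). \tag{18}$$
Both $\rho$ and $s_k$ lie in the closed interval between the roots. The discriminant equals $(\rho+s_k/b_k-2s_k)^2+4s_k^2(1/b_k-1)$. It follows that $\phi_k$ is concave, and strictly concave if $b_k<1$. Also $\phi_k(0)=0$, $\phi_k'(0)=b_k$, and $0<\phi_k(\rho)\le s_k$ for $\rho>0$.

Thus $\sum_k\phi_k(\rho)/\rho$ is nonincreasing, with limits $\sum_kb_k$ at zero and $0$ at infinity. For $\sigma>0$, equation (12) has a unique solution. It increases with $\sigma$ and is at least every solution for $\sigma=0$, so it tends to the largest of those as $\sigma\downarrow0$. For $\sigma=0$, the conditions $K\ge2$ and $\beta>1$ give $\sum_kb_k>1$, and again $\rho_*>0$. Finally, $\rho_*$ is homogeneous of degree one in $(s,\sigma^2)$.

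Put $q_k^*=\phi_k(\rho_*)/\rho_*$. Since $K\ge2$, we have $0<q_k^*<1$. Equation (18) gives
$$\phi_k(\rho_*)=\frac{s_k}{b_k}\cdot\frac{b_k-q_k^*}{1-q_k^*}, \tag{19}$$
and in particular $q_k^*<b_k$.

**Lemma 3.** *(a) $\operatorname{Var}\tau_k\le p/4$ for $k=0,\dots,K$.*

*(b) Under the assumptions of Theorem 2, if $\omega_k\to s_k/b_k$ for all $k$, then $\mathbb E\tau_k/n\to q_k^*$ for $k\geq1$.*

*Proof.* (a) Each $\tau_k$ has the form $\operatorname{tr}(M_1M^{-1})$, where $M=M_1+M_2$ and $M_1,M_2\succeq0$. Adding $zz^\top$ to $M_2$ lowers this trace by
$$\frac{z^\top M^{-1}M_1M^{-1}z}{1+z^\top M^{-1}z}\in[0,1].$$
The trace also equals $n-\operatorname{tr}(M_2M^{-1})$, so adding $zz^\top$ to $M_1$ raises it by an amount in $[0,1]$.

Delete one column of $[Z_1,\dots,Z_K]$. The resulting $C$ is still almost surely invertible. Restoring the column adds a positive semidefinite matrix of rank at most one to a single $P_l$. Given the other columns, $\tau_k$ therefore lies in an interval of length one, and has conditional variance at most $1/4$. The Efron–Stein inequality [17] bounds the variance by the sum of the $p$ expected conditional variances.

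(b) First let $\sigma>0$. Put $G=C^{-1}$ and $V=I-\omega_kP_kG$. For antisymmetric $X$, replacing $P_k$ by $e^{\varepsilon X}P_ke^{-\varepsilon X}$ preserves the law of $\mathcal P$. Differentiating $\mathbb E[P_kG]$ at $\varepsilon=0$ gives
$$\mathbb E\big[VX(P_kG)-(VP_k)XG\big]=0.$$
Let $X=X^{ij}=E_{ij}-E_{ji}$, where the $E_{ij}$ are the matrix units. Take entry $(i,j)$ and sum over $i,j$, using
$$\sum_{i,j}(MX^{ij}N)_{ij}=\operatorname{tr}M\operatorname{tr}N-\operatorname{tr}(MN^\top).$$
All the matrices involved have bounded norm, so
$$\mathbb E\Big[(n-\tau_k)\frac{\tau_k}{\omega_k}-(r_k-\tau_k)\frac{\tau_0}{\sigma^2}\Big]=O(n).$$

Let $(q_0,\dots,q_K)$ be a subsequential limit of $(\mathbb E\tau_k/n)_k$. Its entries sum to one, and $q_0>0$ because $\tau_0\ge n\sigma^2/\Omega$. Put $\rho=\sigma^2/q_0$. By (a) and the last display, $\rho q_k$ solves (18). Since $\rho q_k<\rho$, it is the smaller root $\phi_k(\rho)$. Summing over $k$ gives (12). Hence $\rho=\rho_*$ and $q_k=q_k^*$.

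Now let $\sigma=0$. For $k\ge1$, the trace $\tau_k$ decreases when a positive multiple of $I$ is added to $C$. Using the previous case and letting this multiple tend to zero gives $\liminf\mathbb E\tau_k/n\ge q_k^*$. Both $\sum_{k\ge1}\mathbb E\tau_k/n$ and $\sum_kq_k^*$ equal one, so each term converges. ∎

### C. A Lower Bound for All Estimators

The next lemma supplies the prior for the unknowns.

**Lemma 4.** *Let $d\le n-1$ and $R\sim\mathcal B_d(n)$. There is a random vector $\theta\in\mathbb R^d$, independent of $R$, such that*
$$\eta=R\theta\qquad\text{and}\qquad W'=RR^\top-\eta\eta^\top$$
*are independent, $\eta\sim\mathcal N(0,I_d)$, and $W'$ has the law of $R'R'^\top$ with $R'\sim\mathcal B_d(n-1)$. Moreover, $\mathbb E\|\theta\|^2=d/n$ and $\operatorname{Var}\|\theta\|^2\le1/(2n)$.*

*Proof.* For positive definite $W$ and $0\le i<d$, let $\Delta_i(W)$ be the principal minor on the indices $i+1,\dots,d$. Write $W=RR^\top$, with $R$ upper triangular with positive diagonal. Then $\Delta_i(W)=\prod_{j>i}R_{jj}^2$, and the map $R\mapsto W$ has Jacobian $2^d\prod_jR_{jj}^j$. Under $\mathcal B_d(N)$, the density of $W$ is therefore proportional to
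$$f_N(W)=\Delta_0(W)^{N/2}\,e^{-\operatorname{tr}W/2}\prod_{i=0}^{d-1}\Delta_i(W)^{-1}.$$

Start from independent $W'$ and $\eta$ with the stated laws. Define $W=W'+\eta\eta^\top=RR^\top$ and $\theta=R^{-1}\eta$. Since $W'=R(I-\theta\theta^\top)R^\top$ and $R$ is upper triangular,
$$\Delta_i(W')=\Delta_i(W)\Big(1-\sum_{j>i}\theta_j^2\Big).$$
We also have $dW'\,d\eta=\Delta_0(W)^{1/2}\,dW\,d\theta$ and $\operatorname{tr}W'+\|\eta\|^2=\operatorname{tr}W$. The joint density of $(W,\theta)$ is thus proportional to
$$f_n(W)\cdot(1-\|\theta\|^2)^{(n-1)/2}\prod_{i=0}^{d-1}\Big(1-\sum_{j>i}\theta_j^2\Big)^{-1},\qquad W\succ0,\quad\|\theta\|<1.$$
So $R\sim\mathcal B_d(n)$, independently of $\theta$.

Given $\theta$, the ratio $\|R\theta\|^2/\|\theta\|^2$ has law $\chi_n^2$, while unconditionally $\|R\theta\|^2\sim\chi_d^2$. Comparing moments gives
$$\mathbb E\|\theta\|^2=\frac dn,\qquad \operatorname{Var}\|\theta\|^2=\frac{d(d+2)}{n(n+2)}-\frac{d^2}{n^2}=\frac{2d(n-d)}{n^2(n+2)}\le\frac1{2n}.\qquad∎$$

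**Lemma 5.** *Suppose all $p_k\le n-1$. Fix weights $\omega_k>0$ and put $\mu_k=p_k-\mathbb E\tau_k$. There are priors $\pi_1,\pi_2,\dots$ on $(\Sigma,x)$, under each of which $S_k/\omega_k$ has mean $p_k/n$ and variance at most $1/(2n)$, such that for every estimator and every $k$,*
$$\liminf_{j\to\infty}\ \mathbb E_{\pi_j}\min\big\{\|\hat x_k-x_k\|_{\Sigma_k}^2,\ 2\omega_k\big\}\ \ge\ \frac{\omega_k(\mu_k-1)_+^2}{\mu_k(\mu_k+n-p_k+3)+p/4}. \tag{20}$$

*Proof.* **Step 1: the priors.** Let $\mathcal G$ be the group of tuples $T=(T_1,\dots,T_K)$, where $T_k$ is a $p_k\times p_k$ upper triangular matrix with positive diagonal. This group is solvable, hence amenable, and it is $\sigma$-compact. By Reiter's property [12], [18], there are probability measures $\nu_j$ on $\mathcal G$ such that, for every fixed $g\in\mathcal G$ and $T\sim\nu_j$, the total variation distance between the laws of $gT$ and $T$ tends to zero.

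Draw $T\sim\nu_j$. Independently, draw independent vectors $\theta_k\in\mathbb R^{p_k}$ with the laws from Lemma 4. Define $\pi_j$ by
$$\Sigma_k=T_k^\top T_k,\qquad x_k=\sqrt{\omega_k}\,T_k^{-1}\theta_k .$$
Then $S_k=\omega_k\|\theta_k\|^2$, which has the stated moments.

**Step 2: removing the triangular factors.** Generate the regressors as $A_k=Q_kR_kT_k$, with $(Q_k,R_k)$ as in (F1). Put $B_k=R_kT_k$, and define $\eta_k$ and $W_k'$ as in Lemma 4. Then
$$A_k=Q_kB_k,\qquad y=\sum_k\sqrt{\omega_k}\,Q_k\eta_k+w .$$
The vector $z_k=B_k\hat x_k/\sqrt{\omega_k}$ is a function of $(Q,B,y)$ and the estimator's randomness. The loss at node $k$ is
$$\|\hat x_k-x_k\|_{\Sigma_k}^2=\omega_k\|R_k^{-1}(z_k-\eta_k)\|^2=\omega_k\,\ell(\eta_k),$$
where
$$\ell(\eta)=(z_k-\eta)^\top(W_k'+\eta\eta^\top)^{-1}(z_k-\eta).$$

Condition on $R$ and apply Reiter's property. By dominated convergence, the total variation distance between the laws of $(Q,R,\theta,w,B)$ and $(Q,R,\theta,w,T)$ tends to zero. The truncated loss is a bounded function of these variables. It therefore suffices to bound $\mathbb E\min\{\ell(\eta_k),2\}$ when $B$ is independent of $(Q,R,\theta,w)$.

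**Step 3: a two-point bound.** In this modified model, $W_k'$ is independent of $(Q,B,\eta_1,\dots,\eta_K,w)$. Condition on $(Q,B,y,W_k')$ and the estimator's randomness, which fixes $z_k$. Gaussian conditioning gives $\eta_k=\hat\eta+e$, where
$$\hat\eta=\sqrt{\omega_k}\,Q_k^\top C^{-1}y,\qquad e\sim\mathcal N(0,D),\qquad D=I-\omega_kQ_k^\top C^{-1}Q_k .$$
Here $0\preceq D\preceq I$, $\operatorname{tr}D=p_k-\tau_k$, and $\hat\eta\ne0$ almost surely. If $p_k=1$, the right side of (20) is zero, so assume $p_k\ge2$.

For all vectors $v$ and $\eta$,
$$\ell(\eta)\ge2v^\top(z_k-\eta)-v^\top W_k'v-(v^\top\eta)^2 .$$
Take $v\perp\hat\eta$. Apply this inequality with $-v$ at $\hat\eta+e$, and with $v$ at $\hat\eta-e$. On averaging, the terms containing $z_k$ cancel:
$$\tfrac12\big[\ell(\hat\eta+e)+\ell(\hat\eta-e)\big]\ge2v^\top e-v^\top W_k'v-(v^\top e)^2 .$$

Let the columns of $U$ be an orthonormal basis of $\hat\eta^\perp$, and put
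$$f=U^\top e,\qquad X=f^\top(U^\top W_k'U)^{-1}f .$$
The maximum of the right side over $v\perp\hat\eta$ is $X/(1+X)$. This is less than one, so the bound remains valid when each of the two losses is truncated at 2. Since $e$ is conditionally symmetric,
$$\mathbb E\min\{\ell(\eta_k),2\}\ge\mathbb E\frac X{1+X}.$$

**Step 4: evaluating the bound.** For orthogonal $O$, replacing $(Q_k,\eta_k)$ by $(Q_kO^\top,O\eta_k)$ preserves their law and leaves $y$ and $C$ unchanged. The law of $(\hat\eta,e)$ is therefore invariant under simultaneous rotation. This pair is independent of $W_k'$, so conjugating $W_k'$ by an independent uniform orthogonal matrix does not change the law of $X$.

The matrix $R'R'^\top$ has the same eigenvalues as $R'^\top R'$. After conjugation we thus have $W_k'\sim\mathcal W_{p_k}(n-1)$, and $U^\top W_k'U\sim\mathcal W_{p_k-1}(n-1)$. Put $Y=\|f\|^2$ and $N=n-p_k+1$. By (F2), $X$ has the law of $Y/\chi_N^2$, with numerator and denominator independent. Jensen's inequality and the Cauchy–Schwarz inequality give
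$$\mathbb E\frac X{1+X}=\mathbb E\frac Y{Y+\chi_N^2}\ge\mathbb E\frac Y{Y+N}\ge\frac{(\mathbb EY)^2}{\mathbb EY^2+N\,\mathbb EY}.$$
Since $0\preceq D\preceq I$, we have $\mu_k-1\le\mathbb EY\le\mu_k$. By Lemma 3(a),
$$\mathbb EY^2\le\mathbb E\|e\|^4=\mathbb E\big[(\operatorname{tr}D)^2+2\operatorname{tr}D^2\big]\le\mu_k^2+p/4+2\mu_k .$$
Substitution gives (20). ∎

Larger nodes are handled by **monotonicity**: both (2) and (3) are nondecreasing in each $p_k$. Indeed, an estimator for a larger problem can be applied to a smaller one by appending independent standard Gaussian columns, whose true coefficients are zero. Discarding the extra entries of its output does not increase the error.

### D. Proof of Theorem 1

Take $\omega_k=1$. By symmetry and $\sum_k\tau_k=n$, we have $\mathbb E\tau_k=n/K$. For $d\le n$, this gives $c_k=n/p$, and $\bar\alpha=(p-n)/(p-d)$.

*Upper bound.* Let $d\le n-2$, and apply Lemma 1 with $s_k=d/n$. The coefficients $a_1,\dots,a_K$ are equal by symmetry, and (8) bounds their common value by $(p-n)/(p-d-1)$. This proves (10). The bound exceeds $\bar\alpha$ by at most $1/(p-d)\le2/n$. For $d\ge n-1$ we have $\bar\alpha\ge1-2/n$, and the zero estimate suffices.

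*Lower bound.* Let $d\le n-1$. Put $\mu=(p-n)/K$ and $L=\mu+n-d=n(K-1)/K\ge n/2$. Suppose an estimator satisfies $\epsilon_G\le\alpha\|x\|_\Sigma^2$ for all $(\Sigma,x)$. Its average error under each $\pi_j$ is then at most $\alpha p/n$. Summing (20) over $k$ gives
$$\alpha_n^\star\ge\frac nd\cdot\frac{(\mu-1)_+^2}{\mu(L+3)+p/4}. \tag{21}$$
Since $\bar\alpha=n\mu/(dL)$, the right side equals
$$\bar\alpha\,\frac{(1-1/\mu)_+^2}{1+3/L+p/(4\mu L)}\ \ge\ \bar\alpha-\frac{2\bar\alpha}\mu-\frac{3\bar\alpha}L-\frac{p\,\bar\alpha}{4\mu L}.$$
We have $\bar\alpha\le1$, $\bar\alpha/\mu\le2/d$ and $d>n/K$. The three subtracted terms are therefore at most $4K/n$, $3K/n$ and $K/n$. Hence $\alpha_n^\star\ge\bar\alpha-8K/n$.

Finally, let $d\ge n$. We may assume $n>9K$, since the bound is otherwise trivial. By monotonicity, comparison with $d=n-1$ gives
$$\alpha_n^\star\ge1-\frac1{(K-1)(n-1)}-\frac{8K}n\ge1-\frac{9K}n.\qquad∎$$

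### E. Proof of Theorem 2

*Upper bound.* Lemma 3(b) gives $c_k\to q_k^*/b_k$. By (19), the term of node $k$ in (8) tends to $\phi_k(\rho_*)$. This includes the case $p_k\ge n-1$, which can occur for infinitely many $n$ only if $b_k=1$, and then $\phi_k(\rho_*)=s_k$. The terms sum to $\rho_*-\sigma^2$.

*Lower bound.* By monotonicity, replace $p_k$ by $\min\{p_k,n-1\}$, so that $p_k/n\to b_k$. If $\sigma=0$, we still have $p>n$ for large $n$, because $\sum_kb_k>1$.

Fix $\delta\in(0,1)$ and apply Lemma 5 with $\omega_k=(1-\delta)s_k/b_k$. By Chebyshev's inequality, the probability that some $S_k$ exceeds $s_k$ is $O(1/n)$, uniformly in $j$. The truncated losses are bounded, so this event contributes $O(1/n)$ to their expectation. Therefore
$$M_n(s,\sigma^2)\ge\sum_k\frac{\omega_k(\mu_k-1)_+^2}{\mu_k(\mu_k+n-p_k+3)+p/4}-O(1/n).$$

Let $q_k^*$ now refer to the powers $(1-\delta)s$. Lemma 3(b) gives $\mu_k/n\to b_k-q_k^*>0$, so the $k$th term tends to $\omega_k(b_k-q_k^*)/(1-q_k^*)$. By (19) and (12),
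$$\liminf_nM_n(s,\sigma^2)\ge\rho_*\big((1-\delta)s,\sigma^2\big)-\sigma^2\ge(1-\delta)\rho_*(s,\sigma^2)-\sigma^2 .$$
The last step uses the homogeneity of $\rho_*$ and its monotonicity in $\sigma^2$. Letting $\delta\downarrow0$ completes the proof. ∎

### F. Proof of Theorem 3

Write $\rho_*(s)$ for the largest solution of (12) with $\sigma=0$. Since $M_n(s,0)\le\alpha_n^\star\sum_ks_k$, Theorem 2 gives
$$\liminf_n\alpha_n^\star\ge\frac{\rho_*(s)}{\sum_ks_k}\qquad\text{for all }s\in(0,\infty)^K. \tag{22}$$
If $\beta_l\ge1$, then $\rho_*(s)\ge\phi_l(\rho_*)=s_l$. Letting the other powers tend to zero in (22) shows that $\alpha_n^\star\to1$.

Suppose now that all $\beta_k<1$, and define $\alpha^\star$ by (13). The summands there are
$$\psi_k(q)=q+\frac{(1-\beta_k)q^2}{\beta_k-q}.$$
They diverge as $q\uparrow\beta_k$, so a minimizer $q^\circ$ exists. The minimum exceeds one. Since $\psi_k'(0)=1$ and $\psi_k'(q)>1$ for $q>0$, every entry of $q^\circ$ is positive. Put $s_k^\circ=\psi_k(q_k^\circ)$.

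By strict concavity, (12) has only one positive solution. By (18), we thus have $\rho_*(s)=1$ exactly when $s_k=\psi_k(q_k)$ for some feasible $q$ with positive entries. Homogeneity gives
$$\rho_*(s)\le\alpha^\star\sum_ks_k,\qquad\text{with equality at }s=s^\circ. \tag{23}$$
Together with (22), this proves $\liminf\alpha_n^\star\ge\alpha^\star$.

For the upper bound, note that strict concavity gives $\sum_k\phi_k'(\rho_*)<1$. The implicit function theorem then shows that $\rho_*(s)$ is differentiable. By (23), its gradient at $s^\circ$ is $(\alpha^\star,\dots,\alpha^\star)$.

Use $\check x$ with the weights $\omega_k=ns_k^\circ/r_k$. By Lemma 1, its error is $\sum_ka_{k,n}S_k$ with $a_{k,n}\ge0$. Theorem 2 gives
$$\sum_ka_{k,n}s_k^\circ\to\rho_*(s^\circ),\qquad \liminf_n\sum_ka_{k,n}s_k\ge\rho_*(s)\quad\text{for all }s .$$
The coefficients are therefore bounded. Every subsequential limit defines a linear function that lies above $\rho_*$ and touches it at $s^\circ$, so the limit equals the gradient there. Hence $\alpha_n^\star\le\max_ka_{k,n}\to\alpha^\star$.

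Choosing $q_k=\beta_k/\beta$ in (13) gives (14). We have $\sum_k(\beta_k/\beta)^2\ge1/K$, with equality only for equal sizes. For $K>\beta$, Theorem 1 shows that equal sizes attain $(1-1/\beta)/(1-1/K)<1$, so they are the unique optimum. For $K\le\beta$, some $\beta_k$ is at least one. ∎

### G. Proof of Lemma 2

By (7), take $\Sigma=I_p$. By (5), $\hat x_k^\infty-\hat x_k^t=Z_k^+P_kFy$, where $F=C^{-1}(I-C/K)^t$. Apply (17) with $J=P_kFP_k$, drop the subtracted term, and sum over $k$. Since $\sum_kP_k=C$, we obtain, with $m=n-d-1$,
$$\mathbb E\|\hat x^\infty-\hat x^t\|^2\le\frac1m\mathbb E\big[y^\top FCFy\big]\le\frac1m\mathbb E\Big[\Big(1-\frac{\lambda_{\min}(C)}K\Big)^{2t}y^\top C^{-1}y\Big].$$
By (16) and $\tau_k\le d$, we have $\mathbb E[y^\top C^{-1}y\mid\mathcal P]\le n\|x\|^2$. Since $\kappa\le1$,
$$\frac{\kappa^2n}m\le\frac{\kappa n}m=\frac p{p-d-1}\le\frac p{p-n}.$$
This proves the first claim.

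For the second, put $Z=[Z_1,\dots,Z_K]$. From $Z_kZ_k^\top\preceq\|Z_k\|^2P_k$ we get $C\succeq ZZ^\top/\max_k\|Z_k\|^2$. The standard bounds on extreme singular values of Gaussian matrices [19] give $\lambda_{\min}(ZZ^\top)\ge n\big((\sqrt\beta-1)^2-o(1)\big)$ and $\max_k\|Z_k\|^2\le n(4+o(1))$, with probability tending to one. ∎
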